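# The Quantum Query Complexity of Finding Local Minima in the Lattice

Claude

*Autonomous unpublished manuscript*

We determine, up to a factor of $n^{o(1)}$, the number of quantum membership queries needed to find a local minimum point (a minterm) of a monotone boolean function of $n$ variables. Classically this number is $\Theta(n)$. On the positive side, we prove that $n^{1/2+o(1)}$ quantum queries suffice for *every* monotone function. This matches the $\Omega(\sqrt n)$ lower bound that is known for a single term. Equivalently, a maximal independent set of an arbitrary independence system can be found with $n^{1/2+o(1)}$ quantum queries. We derive nearly quadratic savings for Angluin's algorithm for learning monotone DNF, for certifying monotone functions, and for reducing search to decision. On the negative side, we prove that without monotonicity the complexity is $\Theta(n^{3/2})$, even for decision trees of size $O(n^2)$.

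## 1. INTRODUCTION

Many algorithms in the exact learning model [3] rely on one subroutine. It is given a membership oracle for $f:\{0,1\}^n\to\{0,1\}$ and a point $w$ with $f(w)=1$. It must return a *local minimum* below $w$, that is, a point $u\le w$ with $f(u)=1$ such that changing any single 1 of $u$ to 0 makes $f$ false. For monotone functions, Angluin [3] solves this problem greedily:

```
Go over the indices i in some order:
    If f stays 1 when w[i] is set to 0, then set w[i] to 0.
Return w.
```

The same loop finds a maximal independent set in an independence system, extracts a minimal unsatisfiable set of constraints, and turns a decision oracle into a search algorithm. For non-monotone functions, Bshouty [9] repeats it until nothing changes, which takes $O(n^2)$ queries. Beimel, Geller, and Kushilevitz [4] proved that $\Omega(n^2)$ queries are then necessary, even with randomization. In the monotone case $\Omega(n)$ queries are necessary by counting. Thus, no classical algorithm substantially improves on either loop.

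We ask what happens when membership queries can be made in superposition. The answer is known when $f$ is a single monotone term. This is the problem of *group testing*, for which $\Theta(\sqrt n)$ quantum queries are necessary [2] and sufficient [5]. In that case the answer is unique, and the fate of each index is independent of the others. A general monotone function may have exponentially many minterms, and each decision of the loop may depend on all the earlier ones. As far as we know, no $o(n)$ bound was known for this problem.

Our main result is that the general case is hardly more difficult than a single term. A local minimum of any monotone function can be found with

$$\sqrt n\cdot 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}=n^{1/2+o(1)}$$

quantum membership queries. The algorithm returns the very point that Angluin's loop returns when the indices are taken in a random order. Randomness is essential here, since reproducing the loop for a fixed order requires $\Omega(n)$ quantum queries. We count queries only and make no claim about running time.

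It follows that monotone DNF can be learned with $n^{1/2+o(1)}$ membership queries per term. It also follows that a member of an arbitrary non-empty set of $n$-bit solutions can be found with $n^{1/2+o(1)}$ queries of the form "does this partial assignment extend to a solution?" Finally, we prove that for non-monotone functions the quantum complexity is $\Theta(n^{3/2})$. The quadratic gap of [4] between the monotone and the general case thus becomes a nearly cubic one.

*Related Work.* Ambainis and Montanaro [2] solved the search problem above with $O(\sqrt n\log n)$ queries when the solution is unique ("search with wildcards"). Belovs [5] gave the optimal algorithm for group testing, and Montanaro and Shao [20] studied the related problem of learning a hidden graph. Quantum membership queries in general are studied in [21]. Quantum algorithms are also known for maximal independent sets of graphs given by adjacency queries [10], for properties of matroids [15], and for minimum-weight bases of a known matroid [18]. Local search for real-valued functions on the cube is a different problem, and requires exponentially many queries [1, 22]. Classical algorithms for finding short minterms appear in [8, 11].

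We use several earlier ideas. Our measure of cost is the adversary bound for state conversion [17], in the "Las Vegas" form of Belovs and Yolcu [6]. Belovs's group testing algorithm [5] and the Fourier sampling of Bernstein and Vazirani [7] serve as subroutines. The plan of enlarging a superposition of partial solutions and then correcting its errors comes from [2]. The fact that a random greedy order meets few conflicts unless it eliminates many elements underlies the parallel algorithm of Karp, Upfal, and Wigderson [16]. The main new ingredient is that group testing is used only in reverse, to *erase* information.

*Organization.* Section 2 contains definitions and the quantum tools that we need. Section 3 proves the upper bound for monotone functions, and Section 4 derives its applications. Section 5 treats non-monotone functions. For completeness, Appendix A proves the lemmas of Section 2.

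## 2. PRELIMINARIES

Let $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $\{0,1\}^n$ is ordered coordinatewise. For a point $u$ and an index or a set of indices $S$, the point $u-S$ is obtained from $u$ by setting the bits in $S$ to 0. A point $u$ is *positive* if $f(u)=1$. An index $i$ is *blocked* at a positive point $u$ if $f(u-i)=0$, and is *free* at $u$ otherwise. In particular, $i$ is free if $u[i]=0$. The set of blocked indices is denoted $B(u)$. A positive point is a *local minimum* if every $i$ with $u[i]=1$ is blocked. If $f$ is monotone and $v\le u$ are positive, then $B(u)\subseteq B(v)$.

A quantum membership query is the map $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. For a class $\mathcal F$, consider the quantum algorithms that, for every $f\in\mathcal F$ and every positive input $w$, output a local minimum $u\le w$ with probability at least $2/3$. We denote by $\mathrm{QMC}(\mathcal F)$ the least number of queries made by such an algorithm.

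We build our algorithms from exact procedures, whose cost may depend on $f$ and may be smaller than 1.

DEFINITION 2.1. Let $\mathcal F$ be a set of functions (the *promise*), and let $\xi=(\xi_f)_{f\in\mathcal F}$ and $\tau=(\tau_f)_{f\in\mathcal F}$ be families of real unit vectors. We write $\xi\leadsto\tau$ *at cost* $c(f)$ if there are real vectors $v_{f,x}$, for $x\in\{0,1\}^n$, such that for all $f,g\in\mathcal F$,

$$\langle\xi_f,\xi_g\rangle-\langle\tau_f,\tau_g\rangle=\sum_{x:\,f(x)\ne g(x)}\langle v_{f,x},v_{g,x}\rangle
\qquad\text{and}\qquad\sum_x\|v_{f,x}\|^2\le c(f).$$

To *compute* a value $F(f)$ means to perform $|0\rangle\leadsto|F(f)\rangle$, leaving no other output.

The following four lemmas are known, or are small variations on known facts [5, 6, 7, 17].

LEMMA 2.1.
1. *An isometry that does not depend on $f$ has cost 0.*
2. *If $\xi\leadsto\tau$ at cost $c$ and $\tau\leadsto\zeta$ at cost $c'$, then $\xi\leadsto\zeta$ at cost $c+c'$.*
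3. *If $\xi\leadsto\tau$ at cost $c$, then $\tau\leadsto\xi$ at cost $c$.*
4. *For each $\alpha$ in a finite set, let $\xi^\alpha\leadsto\tau^\alpha$ at cost $c_\alpha$ under the promise $\mathcal F_\alpha$. Let $\phi^\alpha_f$ be real vectors with $\sum_\alpha\|\phi_f^\alpha\|^2=1$ and $\phi_f^\alpha=0$ for $f\notin\mathcal F_\alpha$. Then*
$$\sum_\alpha|\alpha\rangle\otimes\phi_f^\alpha\otimes\xi_f^\alpha\ \leadsto\ \sum_\alpha|\alpha\rangle\otimes\phi_f^\alpha\otimes\tau_f^\alpha\quad\textit{at cost}\quad\sum_\alpha\|\phi_f^\alpha\|^2c_\alpha(f).$$

This lemma lets us write procedures as programs. A procedure may be called on arguments that are held in superposition, provided that its promise holds for all arguments of non-zero amplitude. The cost of the call is the *expected* cost under the distribution that measuring the arguments would give. We use probabilistic language in this sense, although no measurement is made.

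A value can be *erased* at the cost of computing it. More generally, a sequence of steps can be *undone* at its original cost while a result is kept, provided that the result is a tensor factor of the state for each value of the control registers. *Coins* are registers in uniform superposition. They can be discarded once only an output that does not depend on them remains.

LEMMA 2.2. *If $F(f)$ can be computed at cost $c(f)$, then for every $q\ge1$ there is a quantum algorithm that makes $q$ queries and, for every $f$ in the promise, outputs $F(f)$ with probability at least $1-2c(f)/q$.*

LEMMA 2.3. *Let $\lambda>0$.*
1. *(A single query.) The value $f(x)$ can be computed at cost $\lambda$ if $f(x)=1$ and $1/\lambda$ if $f(x)=0$.*
2. *(Group testing.) Let $W$ be a finite set, and let a point $x_S$ be given for each $S\subseteq W$. Suppose it is promised that for some $A_f\subseteq W$ we have $f(x_S)=1\iff S\cap A_f=\emptyset$. Then $A_f$ can be computed at cost $2(\lambda+|A_f|/\lambda)$.*

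LEMMA 2.4. *Let $A\subseteq[m]$ and let $G$ be any function on the subsets of $[m]$. Apply the Hadamard transform to the first register of*
$$2^{-m/2}\sum_{X\subseteq[m]}(-1)^{|X\cap A|}|X\rangle|G(X)\rangle,$$
*and let $Z\subseteq[m]$ be the new content of this register. Then, for every $r\in[m]$,*
$$\Pr[r\in Z\triangle A]=\tfrac12\Pr_X\big[G(X)\ne G(X\triangle\{r\})\big].$$

## 3. THE UPPER BOUND FOR MONOTONE FUNCTIONS

In this section we prove our main result. Let $\mathcal M_n$ be the class of all monotone functions of $n$ variables, and let $L=(\log n)^{2/3}(\log\log n)^{1/3}$.

THEOREM 3.1. $\ \mathrm{QMC}(\mathcal M_n)\le\sqrt n\cdot2^{O(L)}$.

Finding the local minimum of an unknown monotone term is group testing, which requires $\Omega(\sqrt n)$ quantum queries [2, Theorem 2]. Hence $\mathrm{QMC}(\mathcal M_n)=n^{1/2+o(1)}$.

The algorithm simulates Angluin's loop on a random list of indices. To see why a fixed order will not do, let $f_z(x)=1$ if and only if $x\ge z$ as binary numbers. This function is monotone. Starting at $1^n$ and going from the most significant bit to the least, the loop returns $z$. But finding $z$ is ordered search among $2^n$ items, which requires $\Omega(n)$ quantum queries [14].

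We first explain the idea informally. An index becomes blocked only once. So, in a typical stretch of $m$ steps, only about $m^2/n$ steps are *conflicts*: their index is free when the stretch begins but is blocked when its turn comes. For $m\approx\sqrt n$ there are hardly any conflicts, and the stretch is an instance of group testing. This suggests a bound of about $n^{3/4}$. For longer stretches the reasoning becomes circular. To find the blocked indices by group testing we must first remove the conflicts, and to find the conflicts cheaply we must first remove the blocked indices.

Suppose, however, that we already know the free indices in a random half of the stretch, in superposition over all halves. Finding the conflicts in this half is then a smaller problem. Once the conflicts are set aside, our knowledge is the answer to an instance of group testing. We can therefore copy it into the phase and erase it cheaply. A Hadamard transform now reveals the free indices of the *whole* stretch, except for those on which the set of conflicts depends. The resulting errors are corrected recursively.

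Section 3.1 proves the two properties of the loop that make these errors rare. Section 3.2 describes the procedures, and Section 3.3 bounds their cost. Throughout, $f$ is monotone, $n$ is sufficiently large, and

$$K=\lceil2^L\rceil,\qquad H=\lceil\log n\rceil,\qquad \ell=\lceil2\log n/\log K\rceil,\qquad\Lambda=(2H)^\ell .$$

We have $\ell=O((\log n/\log\log n)^{1/3})$, so $\ell\log\Lambda=O(L)$ and $\log\Lambda=o(L)$. Also $2\ell\le\sqrt K$. Therefore,

$$\Lambda\le K,\qquad K^\ell\ge n^2,\qquad(2\ell/K)^\ell\le1/n. \tag{1}$$

### 3.1. Two Properties of Descents

DEFINITION 3.1. Let $u_0$ be a positive point and let $\sigma=(\sigma_1,\sigma_2,\dots)$ be a list of indices, possibly with repetitions. The *descent* from $u_0$ along $\sigma$ is the following sequence $u_0,u_1,\dots$. If $\sigma_t$ is free at $u_{t-1}$, then $u_t=u_{t-1}-\sigma_t$ and position $t$ is *accepted*. Otherwise, $u_t=u_{t-1}$ and position $t$ is *rejected*. We write $B_t=B(u_t)$.

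We call a position of a list free or blocked if its index is. Let $\rho$ be a list and $W$ a set of its positions, and put $\rho_W=\{\rho_r:r\in W\}$. Consider the descent from $u$ along the sublist $\rho|_W$. We denote its last point by $\mathrm{end}(u,W)$. Its set of *conflicts*, $\mathrm{conf}(u,W)$, consists of the rejected positions that are free at $u$.

LEMMA 3.1.
1. *For $S\subseteq W\setminus\mathrm{conf}(u,W)$, we have $f(u-\rho_S)=1$ if and only if no position of $S$ is blocked at $u$.*
2. *Let $r\notin W$. If $\rho_r$ is blocked at $u$ or free at $\mathrm{end}(u,W)$, then $\mathrm{conf}(u,W\cup\{r\})=\mathrm{conf}(u,W)$.*

*Proof.* Let $A$ be the set of accepted positions, so that $\mathrm{end}(u,W)=u-\rho_A$. If no position of $S$ is blocked at $u$, then $S\subseteq A$ and hence $f(u-\rho_S)=1$. Otherwise $f(u-\rho_S)=0$ by monotonicity. This proves Item 1.

If $\rho_r$ is blocked at $u$, then $r$ is rejected, is not a conflict, and does not affect the other positions. If $\rho_r$ is free at $\mathrm{end}(u,W)$, then $u-\rho_{A\cup\{r\}}$ is positive. By induction along the list, the new descent accepts exactly $A\cup\{r\}$. Indeed, accepting a position of this set leads to a point above $u-\rho_{A\cup\{r\}}$. Any other position is examined at a point below the one at which it was rejected before. ■

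The second property concerns an index that survives $m$ steps of a random descent. We show that it is unlikely to be blocked by a short side descent that starts during these steps.

Let $m$ be a multiple of $K$, and let $\rho$ be a second list, of length $m$. Let $a\ge0$, $V\subseteq[m]$, and $r\in[m]$. Choose independently and uniformly a number $e\in\{0,\dots,K-1\}$, a set $X\subseteq[m]$, and a partition of $[m]$ into $K$ blocks of equal size. Let $W$ be the block that contains $r$, and define

$$\eta(a,V,r)=\Pr_{e,X,W}\Big[\rho_r\text{ is blocked at }\mathrm{end}\big(u_{a+em/K},\ (W\cap V\cap X)\setminus\{r\}\big)\Big].$$

This number is a function of $\sigma$ and $\rho$.

LEMMA 3.2. *If the entries of $\sigma$ and $\rho$ are independent and uniform in $[n]$, then*
$$\mathrm E_{\sigma,\rho}\Big[\eta(a,V,r)^\ell\cdot\mathbf 1[\rho_r\notin B_{a+m}]\Big]\le1/n .$$

*Proof.* We use Hoeffding's device of averaging over disjoint samples [12]. Let $W_0,\dots,W_{K-1}$ be a uniformly random sequence of disjoint subsets of $[m]\setminus\{r\}$, each of size $m/K-1$. Let $I_e$ indicate that $\rho_r$ is blocked at $\mathrm{end}(u_{a+em/K},W_e\cap V\cap X)$. Each $W_e$ is distributed as $W\setminus\{r\}$. So $K\eta$ is the expectation of $\sum_eI_e$ over $X$ and the sets $W_e$. By convexity, $2^{K\eta}$ is at most the expectation of $\prod_e(1+I_e)$.

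Fix $X$, the sets $W_e$, and $\rho_r$. Let $J_e$ indicate that $\rho_r\in B_{a+(e+1)m/K}$. Then $\mathbf 1[\rho_r\notin B_{a+m}]=\prod_e(1-J_e)$. Condition on the first $a+em/K$ entries of $\sigma$ and on the entries of $\rho$ in $W_0,\dots,W_{e-1}$. This determines $I_{e'}$ and $J_{e'}$ for all $e'<e$. The variables $I_e$ and $J_e$ now refer to two independent random descents from the same point, and the first descent is the shorter one. Hence they are independent and $\mathrm E I_e\le\mathrm EJ_e$, which gives $\mathrm E[(1+I_e)(1-J_e)]\le1$. Applying this for $e=K-1,\dots,0$, we get

$$\mathrm E_{\sigma,\rho}\big[2^{K\eta}\cdot\mathbf 1[\rho_r\notin B_{a+m}]\big]\le1 .$$

Finally, $2^{K\eta}\ge(K\eta\ln2)^\ell/\ell!\ge(K\eta/2\ell)^\ell\ge n\eta^\ell$ by (1). ■

### 3.2. The Procedures

Given a descent $u_0,u_1,\dots$, a list $\rho$, and a set $U$ of positions of $\rho$, let

$$\mathrm{free}_t(U)=\{r\in U:\rho_r\notin B_t\}.$$

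This set shrinks as the *time* $t$ grows. For every $j\ge0$ we define two procedures. Each receives a *hint* $Y$, outside of which all positions are promised to be blocked.

- $\mathrm{DESCEND}_j(u,\sigma,Y)$ receives a positive point $u$, a list $\sigma$ of length at most $K^j$, and a set $Y$ that contains every position that is free at $u$. It computes the set of positions accepted by the descent from $u$ along $\sigma$. This set determines all the points of the descent.
- $\mathrm{TEST}_j(t,U,Y)$ has access to the points $u_0,\dots,u_t$ of a descent and to a list $\rho$ of length $K^j$. It receives sets $Y\subseteq U\subseteq[K^j]$ such that $Y\supseteq\mathrm{free}_{\max\{0,\,t-\Lambda K^j\}}(U)$, and computes $\mathrm{free}_t(U)$. It ignores the entries of $\rho$ outside $U$.

For $j=0$ there is at most one position. If it belongs to $Y$, then both procedures use a single query, at cost $1/\sqrt n$ if the position is free and $\sqrt n$ if it is blocked. From now on let $j\ge1$ and $m=K^j$.

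*The procedure $\mathrm{DESCEND}_j$.* Choose $o\in[m/K]$ uniformly, and cut $\sigma$ into non-empty pieces after the positions $o,\ o+m/K,\ o+2m/K,\dots$. Apply $\mathrm{DESCEND}_{j-1}$ to the first piece, with the hint inherited from $Y$. Then treat the other pieces in order. For the piece that follows position $t$:

1. Compute the set $F$ of its positions that are free at $u_t$, using $\mathrm{TEST}_{j-1}$ with the hint inherited from $Y$.
2. Apply $\mathrm{DESCEND}_{j-1}$ to the piece, starting at $u_t$, with the hint $F$.
3. Erase $F$.

*The procedure $\mathrm{TEST}_j$.* Let $\mathrm{SPLIT}(t,U,Y)$ be the procedure that cuts $[m]$ into $K$ intervals of equal length and applies $\mathrm{TEST}_{j-1}$ at time $t$ to each, with $U$ and $Y$ restricted to the interval. If $t<\Lambda m$, then $\mathrm{TEST}_j(t,U,Y)$ calls $\mathrm{SPLIT}(t,U,Y)$. Otherwise, it calls $\mathrm{FILTER}_\ell(t,U,\emptyset)$, which is described in Fig. 1.

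The procedure $\mathrm{FILTER}_k(s,V,Z)$ computes $\mathrm{free}_s(V)$, using only times between $s-D_k$ and $s$, where $D_k=(2H)^km$. The set $Z$ collects the positions that have been reported to be free. It affects the cost but not the output.

---

PROCEDURE $\mathrm{FILTER}_0(s,V,Z)$

1. For each $r\in V\setminus Z$, ask whether $\rho_r$ is free at $u_{s-m}$, at cost $\sqrt n$ if it is free and $1/\sqrt n$ if it is blocked. Let $Y'=(Z\cap V)\cup\mathrm{free}_{s-m}(V)$.
2. Compute the output by $\mathrm{SPLIT}(s,V,Y')$, and undo Step 1.

PROCEDURE $\mathrm{FILTER}_k(s,V,Z)$, for $k\ge1$

*Coins.* For each $h\in[H]$, choose uniformly a number $e_h\in\{0,\dots,K-1\}$, a set $X_h\subseteq[m]$, and a partition $\pi_h$ of $[m]$ into $K$ blocks of equal size.

*Notation.* Let $s_0=s$ and $V_0=V$. For $h\ge1$, let $s_h=s-2hD_{k-1}+e_hm/K$ and $V_h=V_{h-1}\cap X_h$. Let $F_h=\mathrm{free}_{s_h}(V_h)$.

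1. Compute $F_H$, with one query of cost 1 for each position of $V_H$.
2. For $h=H,\dots,1$, holding $F_h,\dots,F_H$, compute $F_{h-1}$ as follows.
   - (a) For each $W\in\pi_h$, call $\mathrm{DESCEND}_{j-1}(u_{s_h},\rho|_{W\cap V_h},W\cap F_h)$. Replace the union of the outputs by its complement in $F_h$, which is $C=\bigcup_W\mathrm{conf}(u_{s_h},W\cap V_h)$.
   - (b) Replace $F_{h'}$ by $F_{h'}\setminus F_h$ for each $h'>h$. Multiply the state by $(-1)^{|F_h|}$.
   - (c) Erase $F_h$, by reversing group testing at $u_{s_h}$ on each set $(W\cap V_h\cap Y)\setminus C$, with $\lambda=m/(K\sqrt n)$.
   - (d) Apply the Hadamard transform to the register $X_h$. Call its new content $Z'$.
   - (e) Compute $F_{h-1}$ by $\mathrm{FILTER}_{k-1}(s_{h-1},V_{h-1},Z\cup Z')$.
   - (f) Undo Steps (d), (c), (b), and (a).
3. Copy $F_0$ to the output, and undo Steps 2 and 1.

FIG. 1. The procedure FILTER. The set $Y$ is the hint of the enclosing call to $\mathrm{TEST}_j$.

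---

LEMMA 3.3. *Under their promises, the procedures* DESCEND, TEST, *and* FILTER *compute the specified values.*

*Proof.* We use induction on $j$, and for each $j$ induction on $k$. The claim is immediate for $j=0$. In $\mathrm{DESCEND}_j$, and in $\mathrm{TEST}_j$ with $t<\Lambda m$, the inherited hints contain all the positions that are free at the starting point. So the promises of all the calls hold, and the claim follows in these cases.

Consider FILTER. Since $D_{k-1}\ge m$, we have $s-D_k\le s_H\le\dots\le s_0=s$, and

$$s_{h-1}-D_{k-1}\ \ge\ s-2hD_{k-1}+m\ \ge\ s-D_k . \tag{2}$$

Thus, from a call to a nested call, $s$ does not increase and $s-D_k$ does not decrease. As $D_\ell=\Lambda m$, every call satisfies

$$0\le t-\Lambda m\le s-D_k\qquad\text{and}\qquad s\le t. \tag{3}$$

In $\mathrm{FILTER}_0$ we have $Y'\supseteq\mathrm{free}_{s-m}(V)\supseteq\mathrm{free}_{s-\Lambda m/K}(V)$, because $\Lambda\le K$. So the promise of $\mathrm{TEST}_{j-1}$ holds, whatever $Z$ is.

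Let $k\ge1$. The hints in Step (a) are exact. For $h'>h$ we have $F_h\cap V_{h'}\subseteq F_{h'}$. So the replacement in Step (b) takes the symmetric difference with $F_h\cap V_{h'}$, and is reversible.

By (3) and the promise on $Y$, we have $F_h\subseteq Y$. Therefore $F_h$ consists of $C$ together with the positions of the sets $(W\cap V_h\cap Y)\setminus C$ that are free at $u_{s_h}$. By Item 1 of Lemma 3.1, each of these sets satisfies the promise of group testing, with $x_S=u_{s_h}-\rho_S$. Hence $F_h$ can be computed from $C$ and the coins, and Step (c) is valid.

The value computed in Step (e) depends on neither $X_h$ nor $Z'$. For every value of the other coins it is therefore a tensor factor of the state. So Step (f) restores the coins and $F_h,\dots,F_H$, with $F_{h-1}$ added. Finally, $F_0=\mathrm{free}_s(V)$ does not depend on the coins, and Step 3 leaves only this value. ■

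The next lemma describes what the Hadamard transform reports.

LEMMA 3.4. *Consider iteration $h$ of $\mathrm{FILTER}_k(s,V,Z)$, and condition on $s_{h-1}$ and $V_{h-1}$. The distribution of $Z'$ depends on neither $Y$ nor $Z$. Moreover:*
1. *With probability 1, $Z'\subseteq\mathrm{free}_{t-\Lambda m}(V_{h-1})$.*
2. *Let $a=s-2hD_{k-1}$. If $r\in\mathrm{free}_{a+m}(V_{h-1})$, then $\Pr[r\notin Z']\le\eta(a,V_{h-1},r)$.*

*Proof.* Fix all the coins except $X_h$. Before Step (d) the state has the form of Lemma 2.4, with

$$A=\mathrm{free}_{s_h}(V_{h-1})\qquad\text{and}\qquad G(X_h)=\big(C,\ (F_{h'}\setminus F_h)_{h'>h}\big).$$

Neither $A$ nor $G$ involves $Y$ or $Z$. Note that $F_{h'}\setminus F_h$ is the set of positions of $V_{h'}$ that are free at time $s_{h'}$ and blocked at time $s_h$.

Let $r\notin\mathrm{free}_{t-\Lambda m}(V_{h-1})$. By (3), either $r\notin V_{h-1}$ or $r$ is blocked at all the times $s_h,\dots,s_H$. In both cases $r\notin A$, and toggling $r$ in $X_h$ does not change $G$; for the component $C$ this follows from Item 2 of Lemma 3.1. By Lemma 2.4, $r\notin Z'$.

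Now let $r\in\mathrm{free}_{a+m}(V_{h-1})$. Since $s_h\le a+m$, we have $r\in A$, and toggling $r$ changes no set $F_{h'}\setminus F_h$. Let $W$ be the block of $\pi_h$ that contains $r$. By Lemma 3.1, toggling $r$ changes $C$ only if $\rho_r$ is blocked at $\mathrm{end}(u_{s_h},(W\cap V_{h-1}\cap X_h)\setminus\{r\})$. Apply Lemma 2.4 and average over the coins, noting that $e_h$ and $\pi_h$ are independent of $s_{h-1}$ and $V_{h-1}$. ■

### 3.3. The Upper Bound Proof

The procedures are correct for all lists. We now show that they are cheap for random ones.

Fix $f$, a positive point $u_0$, and a set $B^*\subseteq B(u_0)$. We think of $B^*$ as the indices that are known in advance to be blocked. Let the entries of $\sigma$ and $\rho$ be independent and uniform in $[n]$, and consider the descent from $u_0$ along $\sigma$. We extend the notation $B_t$ and $\mathrm{free}_t$ to negative times by putting $B_t=B^*$ for $t<0$. Define

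$$b_t=\mathrm E|B_t|\qquad\text{and}\qquad\Phi(T)=\frac{T+b_T-b_{-1}}{\sqrt n}.$$

That is, $\Phi$ charges $1/\sqrt n$ for each step and for each newly blocked index. Since $b_t$ is non-decreasing, for all integers $0\le d'\le d$,

$$\sum_{t=0}^{T-1}(b_{t-d'}-b_{t-d})\le(d-d')(b_T-b_{-1}). \tag{4}$$

We call the hint in $\mathrm{TEST}_j(t,U,Y)$ *recent* if

$$\mathrm{free}_{t-\Lambda K^j}(U)\subseteq Y\subseteq\mathrm{free}_{t-\Lambda K^{j+1}}(U).$$

Let

$$\theta_j(t)=\max_{U\subseteq[K^j]}\ \mathrm E_{\sigma,\rho}\Big[\max_{Y\text{ recent}}\ \big(\text{cost of }\mathrm{TEST}_j(t,U,Y)\big)\Big].$$

Thus $Y$ may depend on the lists, but $U$ may not.

LEMMA 3.5. *Let $\gamma_j=K^3(20\Lambda)^j$. For all $f$, $u_0$, $B^*$, and $j\ge0$:*
1. *If $T\le K^j$ and $Y=\{r\le T:\sigma_r\notin B^*\}$, then the expected cost of $\mathrm{DESCEND}_j(u_0,(\sigma_1,\dots,\sigma_T),Y)$ is at most $\gamma_j\Phi(T)$.*
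2. *For every $T$, we have $\sum_{t=0}^{T-1}\theta_j(t)\le\gamma_jK^j\Phi(T)$.*

*Proof.* We use induction on $j$. On a list of length 1, the expected cost of $\mathrm{DESCEND}_0$ is at most $(1+b_0-b_{-1})/\sqrt n\le\Phi(1)$. Similarly, $\theta_0(t)\le(1+b_t-b_{t-\Lambda K})/\sqrt n$. By (4), the sum of these terms is at most $\Lambda K\Phi(T)\le\gamma_0\Phi(T)$.

Let $j\ge1$, and write $m=K^j$, $\gamma=\gamma_{j-1}$, and $\Phi=\Phi(T)$.

We begin with Item 1. Apply the induction hypothesis to the first piece with the set $B^*$. Apply it to a later piece, consisting of the positions $t+1,\dots,t'$, with the starting point $u_t$ and the set $B_t$. For such a piece the expected cost of $\mathrm{DESCEND}_{j-1}$ is at most $\gamma(t'-t+b_{t'}-b_t)/\sqrt n$. The bounds for all the pieces add up to $\gamma\Phi$.

Each $t$ with $1\le t<T$ is a cutting point with probability $K/m$. The piece that follows it is independent of $u_0,\dots,u_t$, and its hint is recent for $\mathrm{TEST}_{j-1}$ because $t-\Lambda m<0$. So the calls to $\mathrm{TEST}_{j-1}$ and their erasure have expected cost at most $2(K/m)\sum_{t<T}\theta_{j-1}(t)\le2\gamma\Phi$. The total is at most $3\gamma\Phi$, which proves Item 1.

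We turn to Item 2. If $t<\Lambda m$, then the only recent hint is $\mathrm{free}_{-1}(U)$, and its restrictions are recent for $\mathrm{TEST}_{j-1}$. So these values of $t$ contribute at most $K\sum_{t<T}\theta_{j-1}(t)\le\gamma m\Phi$. In the rest of the proof, sums over $t$ range over $\Lambda m\le t<T$, and for each $t$ we fix a set $U$ that attains the maximum in $\theta_j(t)$.

We unfold the recursion of FILTER. A *branch* is a sequence of nested calls $\mathrm{FILTER}_\ell,\dots,\mathrm{FILTER}_k$. It is specified by the iteration $h$ in which each call makes the next one. There are $H^{\ell-k}$ branches that end at level $k$, and because of Step 3 each is paid for $2^{\ell-k}$ times. The *own cost* of a branch is the cost of its last call, excluding nested calls to FILTER.

The arguments $(s,V)$ along a branch are determined by coins, and so are independent of $\sigma$ and $\rho$. The delays $t-s$ and $t-s_h$ have distributions that do not depend on $t$. We may therefore fix the delays before summing over $t$. Only the cost of Step (c) depends on $Y$, and we bound it for all recent hints at once.

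*Claim.* For a branch that ends at a level $k\ge1$, the expected own cost, summed over $t$, is at most $14H\gamma m\Phi$.

*Proof.* Step 1 has expected cost $\mathrm E|V_H|\le m/n$, which sums to at most $m\Phi$.

In Step (a), each of the $K$ lists is uniform, is independent of $u_{s_h}$, and has length at most $m/K$. Apply Item 1 for $j-1$ with the starting point $u_{s_h}$ and the set $B_{s_h}$. A descent from $u_{s_h}$ along such a list is distributed as the continuation of the descent along $\sigma$. So the expected cost of the step is at most

$$K\gamma\,\frac{m/K+b_{s_h+m/K}-b_{s_h}}{\sqrt n}.$$

Since $s_h+m/K\le t$, this sums by (4) to at most $\gamma m\Phi$.

Consider Step (c). As $Y$ is recent and $s_h\le t$, every blocked position that takes part in the group testing has its index in $B_t\setminus B_{t-\Lambda Km}$. The expected number of positions of $\rho$ with this property is $m(b_t-b_{t-\Lambda Km})/n$. By Lemma 2.3, the expected cost of the step is at most

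$$2\left(K\lambda+\frac{m(b_t-b_{t-\Lambda Km})}{n\lambda}\right)=2\,\frac{m+K(b_t-b_{t-\Lambda Km})}{\sqrt n}.$$

By (4), this sums to at most $2\Lambda K^2m\Phi\le2\gamma m\Phi$.

Steps (b) and (d) have cost 0. Step 1 is paid for twice, and Steps (a) and (c) are paid for four times for each $h$. The total is at most $(2+12H\gamma)m\Phi\le14H\gamma m\Phi$. ■

*Claim.* For a branch that ends at level 0, the expected own cost, summed over $t$, is at most $5\gamma m\Phi$.

*Proof.* Condition on the arguments $(s,V)$ of all the calls in the branch, and let $\mathrm{FILTER}_0(s,V,Z)$ be the last one. The set $Z$ is the union of $\ell$ sets $Z'_1,\dots,Z'_\ell$, one from each enclosing call. Given $\sigma$ and $\rho$ these sets are independent, since by Lemma 3.4 the distribution of each does not depend on the earlier ones.

Fix $r\in V$, and say that $r$ is *missed* if $\rho_r\notin B_{s-m}$ and $r\notin Z$. For the $i$-th enclosing call, let $a_i$ be the time $a$ and let $\eta_i$ be the bound in Item 2 of Lemma 3.4. By (2), and because $s-D_k$ does not decrease along the branch, we have $a_i+m\le s-m$. So $\rho_r\notin B_{s-m}$ implies $\rho_r\notin B_{a_i+m}$ for every $i$. By Lemma 3.4, the inequality of arithmetic and geometric means, and Lemma 3.2,

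$$\Pr[r\text{ is missed}]\le\mathrm E\Big[\mathbf 1[\rho_r\notin B_{s-m}]\prod_{i=1}^\ell\eta_i\Big]\le\frac1\ell\sum_{i=1}^\ell\mathrm E\Big[\mathbf 1[\rho_r\notin B_{a_i+m}]\,\eta_i^\ell\Big]\le\frac1n .$$

Hence Step 1 has expected cost at most $m/\sqrt n+\sqrt n\cdot m/n=2m/\sqrt n$. It is paid for twice, and so contributes at most $4m\Phi$ to the sum.

By Item 1 of Lemma 3.4, and since $s\le t$, we have $Y'\subseteq\mathrm{free}_{s-\Lambda m}(V)$. We saw in Lemma 3.3 that $Y'\supseteq\mathrm{free}_{s-\Lambda m/K}(V)$. So the hints that SPLIT passes to $\mathrm{TEST}_{j-1}$ are recent, and its expected cost is at most $K\theta_{j-1}(s)$. By the induction hypothesis, this sums to at most $\gamma m\Phi$. ■

We have $(2H)^\ell=\Lambda$ and $\sum_{k=1}^\ell(2H)^{\ell-k}\le\Lambda/H$. Combining the two claims with the contribution of $t<\Lambda m$,

$$\sum_{t=0}^{T-1}\theta_j(t)\le(1+14\Lambda+5\Lambda)\,\gamma m\Phi\le\gamma_jm\Phi .$$

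This completes the proof of Lemma 3.5. ■

*Proof of Theorem 3.1.* Let $w$ be the given positive point and let $T=\lceil n\ln(6n)\rceil$. By (1), $T\le K^\ell$. Choose $\sigma\in[n]^T$ uniformly at random. Apply Lemma 2.2 to $\mathrm{DESCEND}_\ell(w,\sigma,[T])$ with

$$q=\big\lceil12\gamma_\ell(T+n)/\sqrt n\big\rceil,$$

and output the last point of the computed descent.

By Lemma 3.5 with $B^*=\emptyset$, the cost averaged over $\sigma$ is at most $\gamma_\ell(T+n)/\sqrt n$. So the descent is computed incorrectly with probability at most $1/6$. The probability that some index does not occur in $\sigma$ is at most $ne^{-T/n}\le1/6$. If all indices occur, then each of them is either set to 0 or blocked at the end of the descent, and the last point is a local minimum. Finally, $\gamma_\ell=K^3(20\Lambda)^\ell=2^{O(L)}$, so $q=\sqrt n\cdot2^{O(L)}$. ■

## 4. APPLICATIONS TO LEARNING AND SEARCH

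We first return to the learning problem for which Angluin's loop was designed.

COROLLARY 4.1. *The class of monotone $t$-term DNF can be learned exactly with an expected number of $O(t)$ classical equivalence queries and $t\cdot n^{1/2+o(1)}$ quantum membership queries.*

*Proof.* As in [3], keep a monotone DNF hypothesis that implies $f$, starting with the empty one. Every counterexample $w$ is then positive. Apply Theorem 3.1 to $w$. If the output $u$ satisfies $u\le w$ and $f(u)=1$, add the conjunction of the variables that are 1 in $u$. With probability at least $2/3$ this adds a minterm of $f$. It is a new one, since $w$ satisfies it. As $f$ has at most $t$ minterms, the expected number of counterexamples is at most $3t/2$. ■

An *independence system* is a non-empty family of subsets of $[n]$ that is closed under taking subsets. The second item below removes the assumption of a unique solution from search with wildcards [2].

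COROLLARY 4.2. *Each of the following problems has bounded-error quantum query complexity $n^{1/2+o(1)}$.*
1. *Find a maximal set of an independence system on $[n]$, given an oracle for membership in the system.*
2. *Find an element of a non-empty set $R\subseteq\{0,1\}^n$, given an oracle that tells whether a partial assignment in $\{0,1,*\}^n$ extends to an element of $R$.*

*Proof.* Let $f(x)=1$ if and only if $\{i:x[i]=0\}$ belongs to the system. This identifies independence systems with monotone functions that are positive at $1^n$, and maximal sets with local minima. Item 1 follows.

For Item 2, take the $2n$ literals as the ground set. Call a set of literals independent if some element of $R$ satisfies all of them. The oracle decides independence, and the maximal independent sets are exactly the elements of $R$. The lower bound holds already for $|R|=1$ [2, Theorem 1]. ■

When all minterms have at most $k$ variables, $O(k\log n)$ classical queries suffice for finding one [11], and $\Omega(k\log(n/k))$ are necessary by counting.

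COROLLARY 4.3. *If every minterm of a monotone function has at most $k$ variables, then a local minimum below a given positive point can be found, with probability at least $2/3$, using an expected number of $k^{1/2+o(1)}\log n$ quantum queries.*

*Proof.* Suppose that the current positive point has $N>4k$ ones. Partition them into $4k$ groups of size at most $\lceil N/4k\rceil\le N/2k$. Treat each group as one variable, and apply Theorem 3.1 to the resulting monotone function. A local minimum of this function keeps at most $k$ groups, so it yields a positive point with at most $N/2$ ones. We check that such a point was obtained using one query, and repeat on failure. After an expected number of $O(\log n)$ calls, at most $4k$ ones remain. One more call finds a local minimum. ■

## 5. FINDING LOCAL MINIMA OF NON-MONOTONE FUNCTIONS

In this section we show that monotonicity cannot be dropped from Theorem 3.1. We use the path functions of [4]. A *path of length $d$* is a sequence $p=(v_0,\dots,v_d)$ in which $v_0=1^n$ and each $v_s$ is obtained from $v_{s-1}$ by changing one 1 to 0. The function $f_p$ is 1 exactly on the points of $p$, and its only local minimum is $v_d$. It is a $(d+1)$-term DNF, and it has a decision tree of size $O(n^2)$.

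THEOREM 5.1. *Every class $\mathcal F$ satisfies $\mathrm{QMC}(\mathcal F)=O(n^{3/2})$. If $1\le d\le n/2$ and $\mathcal F$ contains $f_p$ for all paths $p$ of length $d$, then $\mathrm{QMC}(\mathcal F)=\Omega(d\sqrt n)$.*

In particular, the complexity is $\Theta(n^{3/2})$ for the class of all functions, for $n$-term DNF, and for decision trees of size $O(n^2)$.

*Proof.* The upper bound is an instance of a general principle of Lin and Lin [19]. Bshouty's procedure receives at most $n$ positive answers and $O(n^2)$ negative ones. Simulate it using Item 1 of Lemma 2.3 with $\lambda=\sqrt n$. This computes its transcript at cost $O(n^{3/2})$, and Lemma 2.2 applies.

For the lower bound we use the adversary method in the following form (see [13]). Let $\Gamma$ be a non-zero symmetric matrix, indexed by the paths, that vanishes on pairs with the same endpoint. Let $\Gamma_x$ be its submatrix whose rows are the paths that contain $x$ and whose columns are the paths that do not. Then finding the endpoint requires $\Omega(\|\Gamma\|/\max_x\|\Gamma_x\|)$ queries.

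For $s\in[d]$, call two paths *$s$-related* if they first differ at $v_s$ and have different endpoints. By symmetry, every path has the same number $N_s$ of $s$-related paths. Let $M_s$ be the number of paths with a given prefix $v_0,\dots,v_{s-1}$. A path that shares this prefix with $p$, and never clears the bit that $p$ clears in step $s$, is $s$-related to $p$. Hence

$$N_s\ge\frac{n-d}{n-s+1}\,M_s\ge M_s/2 .$$

Let $\Gamma^{(s)}$ have the entry $1/N_s$ on $s$-related pairs and 0 elsewhere, and let $\Gamma=\sum_s\Gamma^{(s)}$. All the row sums of $\Gamma$ equal $d$, so $\|\Gamma\|=d$.

Let $x$ have $k$ zeros. We may assume that $1\le k\le d$, since otherwise all the functions agree on $x$. For $s>k$ we have $\Gamma^{(s)}_x=0$. Let $s\le k$ and put $i=k-s+1$. Among the paths with a given prefix $v_0,\dots,v_{s-1}$, the fraction that contain $x$ is at most $1/\binom{n-k+i}{i}$. So the column sums of $\Gamma_x^{(s)}$ are at most $2/\binom{n-k+i}{i}$, while its row sums are at most 1. The norm of a non-negative matrix is at most the geometric mean of its largest row sum and its largest column sum. Since $n-k\ge n/2$,

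$$\|\Gamma_x\|\le\sum_{i=1}^k\sqrt{2\Big/\binom{n-k+i}{i}}\le O(n^{-1/2})+O(n^{-1})+n\cdot O(n^{-3/2})=O(n^{-1/2}),$$

where the three terms account for $i=1$, $i=2$, and $i\ge3$. The lower bound follows. ■

## APPENDIX A

### Proofs of the Lemmas of Section 2

*Proof of Lemma 2.1.* An isometry preserves inner products, so for Item 1 we take $v_{f,x}=0$. For Item 2, take the direct sum of the two families of vectors. For Item 3, replace $v_{f,x}$ by $(-1)^{f(x)}v_{f,x}$, which negates every term with $f(x)\ne g(x)$. For Item 4, take $v_{f,x}=\bigoplus_\alpha\phi_f^\alpha\otimes v^\alpha_{f,x}$. The required identity is then the sum of the given identities, with coefficients $\langle\phi_f^\alpha,\phi_g^\alpha\rangle$. ■

*Proof of Lemma 2.2.* We follow [6]. Let $\xi_f=|0\rangle$, $\tau_f=|F(f)\rangle$, and $v_f=2^{-1/2}\sum_x|x\rangle\otimes v_{f,x}$. Let $O_f$ multiply $|x\rangle$ by $(-1)^{f(x)}$. A controlled application of $O_f$ takes one query. Definition 2.1 says that the families $\xi_f\oplus O_fv_f$ and $\tau_f\oplus v_f$ have the same inner products. So a unitary $M$ that does not depend on $f$ maps the first family to the second.

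Work in the direct sum of $q$ copies of the first summand and one copy of the second. In step $i$, apply $O_f$ to the last summand, and then apply $M$ to the $i$-th and the last summands. The $q$ steps map

$$q^{-1/2}(\xi_f\oplus\dots\oplus\xi_f\oplus v_f)\qquad\text{to}\qquad q^{-1/2}(\tau_f\oplus\dots\oplus\tau_f\oplus v_f).$$

The algorithm starts instead with 0 in the last summand. Its final state is then within distance $2\|v_f\|/\sqrt q$ of $q^{-1/2}(\tau_f\oplus\dots\oplus\tau_f\oplus0)$. So a measurement fails to give $F(f)$ with probability at most $4\|v_f\|^2/q\le2c(f)/q$. ■

*Proof of Lemma 2.3.* For Item 1, take the scalar $v_{f,x}=\lambda^{1/2}$ if $f(x)=1$ and $v_{f,x}=\lambda^{-1/2}$ otherwise. Take 0 at all other points.

Item 2 is Belovs's construction [5], with the parameter $\lambda$ left free. For $p\in(0,1)$, let $\beta=\lambda\sqrt{p/(1-p)}$. Define $v_{f,S}\in L^2(0,1)$ by

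$$v_{f,S}(p)=\left(\frac{p^{|S|}(1-p)^{|W|-|S|}}{2p(1-p)^{|A_f|}}\right)^{1/2}\cdot
\begin{cases}\beta^{1/2}&\text{if }|S\cap A_f|=0,\\ \beta^{-1/2}&\text{if }|S\cap A_f|=1,\\0&\text{otherwise.}\end{cases}$$

Let $v_{f,x}$ be the direct sum of the vectors $v_{f,S}$ with $x_S=x$. These finitely many vectors span a space of finite dimension.

If $A_f=A_g$, then $f$ and $g$ agree on all the points $x_S$. Otherwise, let $d=|A_f\triangle A_g|$. A set $S$ with $f(x_S)\ne g(x_S)$ contributes exactly when it meets $A_f\cup A_g$ in a single element, which lies in $A_f\triangle A_g$. The total contribution is

$$\int_0^1\frac{d\,p\,(1-p)^{|A_f\cup A_g|-1}}{2p\,(1-p)^{(|A_f|+|A_g|)/2}}\,\mathrm dp=\int_0^1\frac d2(1-p)^{d/2-1}\,\mathrm dp=1,$$

as required. The cost is

$$\int_0^1\frac1{2p}\left(\beta+\frac{|A_f|\,p}{(1-p)\beta}\right)\mathrm dp=\int_0^1\frac{\lambda+|A_f|/\lambda}{2\sqrt{p(1-p)}}\,\mathrm dp=\frac\pi2\left(\lambda+\frac{|A_f|}\lambda\right).\qquad■$$

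*Proof of Lemma 2.4.* In the given state, the operator $|X\rangle\mapsto|X\triangle\{r\}\rangle$ has expectation $(-1)^{\mathbf 1[r\in A]}\Pr_X[G(X)=G(X\triangle\{r\})]$. The Hadamard transform turns this operator into multiplication by $(-1)^{\mathbf 1[r\in Z]}$. Hence $1-2\Pr[r\in Z\triangle A]=\Pr_X[G(X)=G(X\triangle\{r\})]$. ■
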